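\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mc}{\mathcal}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Fairness Metrics without Spurious Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fair predictors are often trained by penalizing the squared maximum mean discrepancy (MMD) between the distributions of the predictions in two demographic groups. This problem is non-convex, and the known guarantees for stochastic gradient descent (SGD) stop at stationarity. We determine exactly which smooth translation-invariant kernels make local optimality imply global optimality in least squares regression, provided that the features determine the group. They are the kernels whose negative second derivative is the potential density of a symmetric L\'evy process. For these kernels, every second-order stationary predictor is globally optimal on an atomless population, and it is optimal up to a factor $1+\mc O(1/N)$ on $N$ training samples. All other kernels, including the Gaussian kernel, admit strict local minima whose suboptimality does not vanish with~$N$. So does the energy distance, but an explicit smoothing repairs it. Related smoothings work for the Wasserstein and Kolmogorov distances. Finally, we prove that the smoothed energy penalty can be optimized globally at a polynomial rate, by noisy mini-batch SGD for overparametrized linear models and by randomized gradient boosting for arbitrary hypothesis classes.
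\end{abstract}

\maketitle

\section{Introduction}
Scores produced by learned models inform decisions on credit, hiring and medical care, and they are expected not to disadvantage protected groups. A common formalization of this expectation is statistical parity (SP), which requires the score to have the same distribution in every group. The most direct way to promote SP is to add a distance between these distributions to the training loss. Rychener, Ta\c{s}kesen and Kuhn~\cite{RTK} ask which distance should be used. They argue that every integral probability metric (IPM) is a meaningful measure of unfairness, so that the choice can be made on computational grounds. They recommend squared MMDs, in particular the energy distance, because these admit unbiased mini-batch gradients. As the penalized problem is non-convex, however, their analysis only guarantees convergence to a stationary point. It leaves open whether the accuracy lost in training is the price of fairness or a failure of the optimizer. We show that the answer depends on the metric, and we identify the kernels for which a local minimum can be trusted.

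\paragraph{\textbf{Contributions.}}
We consider least squares regression with a squared MMD penalty, and we assume that the features determine the group. This holds if the protected attribute is a feature, and it holds on any training set with distinct feature vectors. Our main result (Theorem~\ref{thm:main}) classifies all twice continuously differentiable kernels $k(y-z)$ whose second derivative vanishes at infinity. The learning problem is free of spurious local minima, for all atomless populations and all penalty weights, if and only if $-k''$ obeys the complete maximum principle of potential theory. In that case every second-order stationary predictor on $N$ training samples is optimal up to a factor $1+\mc O(1/N)$. No bounded kernel and no four times continuously differentiable kernel passes this test. A kernel that does pass it is
\begin{equation}\label{eq:ksigma}
k_\sigma(x)=-|x|-\sigma e^{-|x|/\sigma},\qquad \sigma>0,
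\end{equation}
whose squared MMD is within $2\sigma$ of the energy distance. The positive result rests on an inequality that converts the local curvature at an arbitrary predictor into a global lower bound on the objective (Theorem~\ref{thm:minorant}). The absence of spurious local minima extends to smoothed Wasserstein, $\mc L^q$ and Kolmogorov penalties and to the cross entropy loss (Theorem~\ref{thm:ipm} and Proposition~\ref{prop:ce}). We then turn to algorithms. For overparametrized linear models, noisy SGD with four samples per batch approaches the global minimum at a polynomial rate, and the number of passes through the data does not depend on~$N$ (Theorem~\ref{thm:sgd}). For an arbitrary hypothesis class, gradient boosting with small random perturbations matches the best hypothesis on the population (Theorem~\ref{thm:boost}).

\paragraph{\textbf{Related work.}}
MMD penalties for fairness are used in~\cite{Oneto,Prost,RTK}. The optimization guarantees in~\cite{RTK}, like those for transport penalties in~\cite{Le}, concern stationary points. Globally optimal fair predictors have been obtained by other means, namely by reductions to global optimization oracles~\cite{ADW} and by optimal transport of the regression function, which leads to post-processing methods and to convex programs over quantile functions~\cite{Chzhen,CS,Lince,LeGouic,WZW}. These results do not describe the local minima of the penalized training objective. A separate literature minimizes the MMD to a fixed target distribution. It covers gradient flows with noise injection~\cite{Arbel}, landscapes of parametric and weighted particle models~\cite{Alon,LKS}, and flows for Coulomb, Riesz and energy kernels~\cite{BV,CCCF,Duong,RSW}. The closest result is due to Boufad\`ene and Vialard~\cite{BV}, who show that the Coulomb discrepancy has no spurious local minima in the Wasserstein geometry. In that literature only the output distribution matters. In fair learning it also matters who receives which output, and a predictor can match the two distributions almost perfectly while being stuck with the wrong assignment. Smoothed distance kernels were proposed in~\cite{RQS} in order to obtain Lipschitz gradients. The kernel~\eqref{eq:ksigma} is of this type, being the convolution of $-|\cdot|$ with a Laplace density. We borrow two tools. The link between the complete maximum principle, Dirichlet forms and Markov processes is classical~\cite{BF,BD,Hunt}, and the use of the averaged Fisher information to analyze non-convex Langevin algorithms is due to~\cite{BCESZ}. To our knowledge, no classification of unfairness penalties by their optimization landscapes has appeared before.

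Section~\ref{sec:problem} states the learning problem and shows how standard penalties fail. Section~\ref{sec:classification} contains the classification and its extensions, Section~\ref{sec:algorithms} analyzes the two algorithms, and Section~\ref{sec:conclusion} discusses limitations. The proofs are collected in the appendix.

\paragraph{\textbf{Notation.}}
We identify a predictor $h$ with the random variable $h(X)$. The space of square-integrable predictors is $\mc L^2$, with norm $\|h\|=\EE[h^2]^{1/2}$, and $|\cdot|$ is the Euclidean norm. For a finite signed measure $\nu$ on $\R$ we write $\nu^+$ and $\nu^-$ for its positive and negative parts, $\hat\nu(\omega)=\int e^{-i\omega y}\nu(\dd y)$ for its Fourier transform, and $(f*\nu)(y)=\int f(y-z)\nu(\dd z)$. A supremum over the empty set is $-\infty$. The Sobolev spaces on $\R$ are denoted by $H^1$ and $H^2$, and $\|f\|_{H^1}^2=\int f^2+(f')^2$.

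\section{Fair Regression with Kernel Penalties}\label{sec:problem}
Let $X$ be a feature vector, $Y$ a square-integrable output and $A\in\{0,1\}$ a protected attribute. Unless stated otherwise, $A$ is a function of $X$. We set
\[
\eta=\EE[Y|X],\qquad p_a=\PP[A=a],\qquad p=\min\{p_0,p_1\}>0,\qquad \alpha=\sup_x\PP[X=x].
\]
A population is \emph{atomless} if $\alpha=0$. A \emph{training set} is the empirical distribution of $N$ samples with distinct feature vectors, for which $\alpha=1/N$. For a predictor $h$, let $\mu_a$ be the distribution of $h$ given $A=a$, and let $\nu_h=\mu_0-\mu_1$. With $z_0=1/p_0$ and $z_1=-1/p_1$ we have $\int f\,\dd\nu_h=\EE[z_Af(h)]$.

\begin{definition}[Admissible kernel]
An even function $k\in C^2(\R)$ is admissible if $G=-k''$ is positive definite, vanishes at infinity and is not identically zero.
\end{definition}

Gaussian, rational quadratic and twice differentiable Mat\'ern kernels are admissible, and so are $-\sqrt{1+x^2}$ and $k_\sigma$. By Bochner's theorem, $G(x)=\int\cos(\omega x)\,m(\dd\omega)$ for a finite symmetric measure $m$, which has no atoms because $G$ vanishes at infinity. Thus $k(x)=k(0)-\int(1-\cos\omega x)\,\omega^{-2}m(\dd\omega)$. Every signed measure $\nu$ with total mass zero and finite second moments therefore satisfies
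\begin{equation}\label{eq:Q}
Q(\nu):=\iint k(y-z)\,\nu(\dd y)\nu(\dd z)=\int\frac{|\hat\nu(\omega)|^2}{\omega^2}\,m(\dd\omega)\ge0 .
\end{equation}
The number $Q(\nu_h)$ is the squared MMD between $\mu_0$ and $\mu_1$ for the positive definite kernel $k(y-z)-k(y)-k(z)+k(0)$. The non-smooth kernel $k(x)=-|x|$ gives the energy distance. Given a weight $\lambda>0$, the fair learning problem of~\cite{RTK} with squared loss is, up to scaling and an additive constant,
\begin{equation}\label{eq:F}
F^\star=\inf_{h\in\mc L^2}F(h),\qquad F(h)=\tfrac12\|h-\eta\|^2+\tfrac\lambda2\,Q(\nu_h).
\end{equation}
Restricted hypothesis spaces are treated in Section~\ref{sec:models}. Two constants will appear throughout:
\[
\Gamma=\lambda G(0)/p^2\qquad\text{and}\qquad\kappa=\Gamma\alpha .
\]
We use a weak notion of local optimality in positive results and a strong one in negative results.

\begin{definition}[Stationary points and traps]
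A predictor $h\in\mc L^2$ is \emph{second-order stationary} if $\liminf_{t\to0}t^{-2}(F(h+tv)-F(h))\ge0$ for every bounded predictor $v$. It is a \emph{trap} if its \emph{gap} $F(h)-F^\star$ is positive and there is $c>0$ with
\begin{equation}\label{eq:growth}
F(g)\ge F(h)+c\|g-h\|^2\quad\text{whenever}\quad\|g-h\|_\infty\le c .
\end{equation}
\end{definition}

Local minimizers, and in particular traps, are second-order stationary. The next two examples show that two standard penalties have traps. They are verified in the appendix.

\begin{example}[Gaussian kernel]\label{ex:gauss}
Fix $n\ge3$ numbers $t_1,\dots,t_n$ whose sums $t_i+t_j$, $i<j$, are distinct. Let $p=1/2$, and let $\eta$ be uniform on these numbers and independent of $A$. The regression function is exactly fair, and so $F^\star=0$. Nevertheless, if $k(x)=e^{-x^2/(2b^2)}$ with $b$ small enough, then for all large $\lambda$ there are at least $(n-1)!$ traps. Each corresponds to a cyclic permutation $\pi$. It gives nearly the same prediction $(t_i+t_{\pi(i)})/2$ to the members of group~$0$ with $\eta=t_i$ and to the members of group~$1$ with $\eta=t_{\pi(i)}$. For $(t_1,t_2,t_3)=(-1,0,1)$ and $\lambda\to\infty$, these traps explain only a quarter of the variance of $\eta$.\qed
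\end{example}

\begin{example}[Energy distance]\label{ex:energy}
Let $k(x)=-|x|$, $\lambda=1$ and $t_i=(2i-n-1)/n$ for $i=1,\dots,n$. Consider a training set with outputs $t_i-10$ in group~$0$ and $t_i+10$ in group~$1$. The predictions $-t_i-8$ and $-t_i+8$ reverse the ranking within both groups. They form a trap with gap at least $1$ for every $n\ge2$.\qed
\end{example}

\section{Unfairness Measures and the Maximum Principle}\label{sec:classification}
\subsection{Classification of Kernels}
Our main result characterizes the kernels for which such examples do not exist.

\begin{theorem}[Kernels without spurious local minima]\label{thm:main}
For an admissible kernel $k$ the following are equivalent.
\begin{enumerate}
\item[(i)] Problem~\eqref{eq:F} has no trap, for any atomless population and any $\lambda>0$.
\item[(ii)] For every population and every $\lambda>0$ with $\kappa<1$, each second-order stationary predictor $h$ satisfies
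\begin{equation}\label{eq:ratio}
F(h)\le\Big(\frac{1+\kappa}{1-\kappa}\Big)^2F^\star .
\end{equation}
\item[(iii)] The function $G=-k''$ obeys the complete maximum principle. That is, for every finite signed measure $\nu$ and every $c\ge0$, if $G*\nu\le c$ on $\supp\nu^+$, then $G*\nu\le c$ on $\R$.
\item[(iv)] We have $m(\dd\omega)=\dd\omega/(2\pi\psi(\omega))$, where
\begin{equation}\label{eq:levy}
\psi(\omega)=c_0+c_1\omega^2+\int(1-\cos\omega x)\,\Pi(\dd x)
\end{equation}
for some $c_0,c_1\ge0$ and some measure $\Pi$ with $\int\min\{1,x^2\}\,\Pi(\dd x)<\infty$.
\end{enumerate}
If these conditions fail, then for some fixed $\lambda$ and $p$ there are arbitrarily large training sets with traps whose gaps are bounded away from zero.
\end{theorem}

The functions~\eqref{eq:levy} are the exponents of symmetric, possibly killed, L\'evy processes. We therefore call $k$ a \emph{Markov kernel} if it satisfies (i)--(iv). By~\eqref{eq:ratio}, second-order stationarity then implies global optimality on every atomless population, however large $\lambda$ is. The same is true in the presence of atoms if $\eta$ is fair and $\kappa<1$, in contrast to Example~\ref{ex:gauss}.

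\begin{remark}[Which kernels are Markov?]
Taking $\nu=-\delta_0$ in (iii) gives $G\ge0$. Hence Markov kernels are concave and non-constant, and no bounded kernel is Markov. Moreover, \eqref{eq:levy} implies $\psi(\omega)=\mc O(1+\omega^2)$ and thus $\int\omega^2m(\dd\omega)=\infty$. Hence no kernel of class $C^4$ is Markov, which also excludes $-\sqrt{1+x^2}$. The kernel $k_\sigma$ is Markov, because $G(x)=\sigma^{-1}e^{-|x|/\sigma}$ and $\psi(\omega)=(1+\sigma^2\omega^2)/2$. On a training set it has $\kappa=\lambda/(\sigma p^2N)$. Its MMD is the IPM generated by the functions $\varphi$ with $\int(\varphi')^2+\sigma^2(\varphi'')^2\le2$. In the utilitarian reading of IPMs from~\cite{RTK}, it differs from the energy distance by limiting the curvature of the utility functions as well as their slope.\qed
\end{remark}

To explain the role of the maximum principle, we fix a predictor $h$ and define its \emph{potentials}
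\[
V_a(y)=\tfrac12y^2+\lambda z_a(k*\nu_h)(y),\qquad\text{so that}\qquad V_a''=1-\lambda z_a\,G*\nu_h .
\]

\begin{lemma}[Linearization of the penalty]\label{lem:sandwich}
For every admissible kernel and all $g,h\in\mc L^2$ we have
\begin{equation}\label{eq:sandwich}
0\le F(g)-F(h)-\EE\big[V_A(g)-V_A(h)-\eta\,(g-h)\big]\le\tfrac\Gamma2\big(\EE|g-h|\big)^2 .
\end{equation}
The middle expression equals $\frac\lambda2Q(\nu_g-\nu_h)$. This holds whether or not $A$ is a function of $X$.
\end{lemma}

In particular, the gradient of $F$ at $h$ is $r=V_A'(h)-\eta$. Each individual faces the univariate cost $V_A(y)-\eta y$, and local optimality controls the curvature of this cost only at the predictions that the group actually receives. The maximum principle says that the curvature is nowhere worse than at these predictions. This yields the following bound, which requires no stationarity.

\begin{theorem}[Global bound from local curvature]\label{thm:minorant}
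If $k$ is a Markov kernel, then for all $g,h\in\mc L^2$ and $\delta\ge0$ we have
\[
F(g)\ge F(h)+\EE[r\,(g-h)]-\tfrac12\Big(\delta+\Gamma\,\PP\big[V_A''(h)<-\delta\big]\Big)\|g-h\|^2 .
\]
\end{theorem}

The assumption that the features determine the group cannot be removed from Theorem~\ref{thm:main}.

\begin{proposition}[Hidden attributes]\label{prop:blind}
For every admissible kernel there are $\lambda>0$ and an atomless population with $p=1/2$, in which $A$ is not a function of $X$, such that~\eqref{eq:F} has a trap.
\end{proposition}

\subsection{Restricted Hypothesis Spaces}\label{sec:models}
The next corollary transfers these results to three kinds of models. Part (a) covers smooth networks whose last hidden layer has rank $N$ on the training set, and part (b) covers universal kernel machines. Part (c) needs no expressivity and covers the output layer of any network. It uses randomized predictors, which fit our framework once the random seed is appended to $X$.

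\begin{corollary}[Parametric and non-parametric models]\label{cor:models}
Let $k$ be a Markov kernel.
\begin{enumerate}
\item[(a)] On a training set with $\kappa<1$, let $\theta\mapsto h_\theta\in\R^N$ be of class $C^2$. If $\theta\mapsto F(h_\theta)$ has zero gradient and a positive semidefinite Hessian at a point where the Jacobian of $h_\theta$ has rank $N$, then $h_\theta$ satisfies~\eqref{eq:ratio}.
\item[(b)] Let $\kappa<1$, and let $\mc H$ be a dense subspace of $\mc L^2$. If the first derivative of $F$ at $h\in\mc H$ vanishes and the second derivative is non-negative along all directions in $\mc H$, then $h$ satisfies~\eqref{eq:ratio}.
\item[(c)] Let $\mc H\subseteq\mc L^2$ be convex, and let $h\in\mc H$ satisfy $\EE[r(g-h)]\ge0$ for all $g\in\mc H$. Then either $h$ minimizes $F$ over $\mc H$, or there are a group $a$, an interval $I$ and $c>0$ such that $F(h+s\xi\one_{A=a,\,h\in I})\le F(h)-cs^2$ for all small $s$, where $\xi$ is an independent uniform random sign.
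\end{enumerate}
\end{corollary}

\subsection{Other Metrics, Losses and Groups}
Let $D_h(y)=\mu_1((-\infty,y])-\mu_0((-\infty,y])$, and let $\rho:\R\to[0,\infty]$ be even, convex and lower semi-continuous with $\rho(0)=0$. The penalty $\int\rho(D_h(y))\,\dd y$ is proportional to the Wasserstein distance if $\rho(t)=\lambda|t|$, and to the $q$-th power of the $\mc L^q$-distance if $\rho(t)=\lambda|t|^q$. If $\rho$ is zero on $[-\eps,\eps]$ and infinite elsewhere, it enforces SP at level $\eps$, that is, a Kolmogorov distance of at most $\eps$. Using the convex conjugate $\rho^*$ and a parameter $\tau>0$, we smooth this penalty to
\begin{equation}\label{eq:Utau}
\mc U_\tau(h)=\sup_{f\in H^1}\ \int\big(fD_h-\rho^*(f)\big)\,\dd y-\frac\tau2\|f\|_{H^1}^2 .
\end{equation}

\begin{theorem}[Smoothed Wasserstein, $\mc L^q$ and Kolmogorov penalties]\label{thm:ipm}
We have $0\le\mc U_\tau(h)\uparrow\int\rho(D_h)\,\dd y$ as $\tau\downarrow0$. If $F(h)=\frac12\|h-\eta\|^2+\mc U_\tau(h)$ and $\kappa=\alpha/(2\tau p^2)<1$, then every second-order stationary predictor satisfies~\eqref{eq:ratio}.
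\end{theorem}

\begin{remark}[SP at level $\eps$]
In the Kolmogorov case, let $R_\eps$ be the infimum of $\frac12\|g-\eta\|^2$ over all $g$ that satisfy SP at level $\eps$. As $\mc U_\tau$ vanishes on these predictors, any second-order stationary $h$ satisfies $F(h)\le\bar R:=(\frac{1+\kappa}{1-\kappa})^2R_\eps$. Add to $h$ independent noise with the triangular density $\Lambda_s$ on $[-s,s]$, where $s\le1$. We have $\rho^*(f)=\eps|f|$ and $\|\Lambda_s\|_{H^1}^2\le3/s^3$. Testing~\eqref{eq:Utau} with multiples of translates of $\Lambda_s$ thus gives $\|D_h*\Lambda_s\|_\infty\le\eps+(6\tau\bar R/s^3)^{1/2}$. The noisy predictor satisfies SP at this level, and its loss is at most $\bar R+s^2/12$. On a training set, the choice $\tau=N^{-1/2}$ and $s=N^{-1/14}$ makes both errors $\mc O(N^{-1/7})$.\qed
\end{remark}

\begin{proposition}[Cross entropy loss]\label{prop:ce}
Let $Y\in\{0,1\}$, $k=k_\sigma$ with $\sigma\le1$, and $F(h)=\EE[\log(1+e^h)-Yh]+\frac\lambda2Q(\nu_h)$. Every second-order stationary $h$ satisfies $F(g)\ge F(h)-\frac\kappa2\|g-h\|^2$ for all $g\in\mc L^2$. In particular, it is a global minimizer if the population is atomless.
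\end{proposition}

\begin{remark}[Several groups]
For a Markov kernel, \eqref{eq:ratio} also holds for any finite number of groups and the penalty $\frac12\sum_{a<b}\lambda_{ab}Q(\mu_a-\mu_b)$ with $\lambda_{ab}=\lambda_{ba}\ge0$. Here $p=\min_ap_a$ and $\Gamma=G(0)p^{-2}\sum_{a<b}\lambda_{ab}$. The potential of group $a$ is generated by the measure $p_a^{-1}\sum_b\lambda_{ab}(\mu_a-\mu_b)$, whose positive part is supported on $\supp\mu_a$. The proof is otherwise unchanged.\qed
\end{remark}

\section{Global Solution of Fair Learning Problems}\label{sec:algorithms}
We now take $k=k_\sigma$ in~\eqref{eq:F} and normalize the output so that $\EE[Y^2]\le1$. Replacing $k_\sigma$ with $-|\cdot|$ changes $F$ by at most $\lambda\sigma$ at every predictor. Both algorithms below therefore also solve the energy distance problem of~\cite{RTK}, with an additional error of at most $\lambda\sigma$.

\subsection{Stochastic Gradient Descent}
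Let $X$ be uniform on $N$ points, and let the vector of predictions be $h_\theta=\Phi\theta$. We assume that the feature matrix $\Phi$ has rank $N$ and is scaled so that $\chi^{-1}I\preceq\Phi\Phi^\top\preceq I$. A batch consists of a fixed number $n_a\ge2$ of independent samples $(X^a_i,Y^a_i)$ from each group $a$. Writing $h^a_i=h(X^a_i)$, we use the estimator
\[
\hat F(h)=\sum_a\frac{p_a}{2n_a}\sum_i(h^a_i-Y^a_i)^2+\frac\lambda2\bigg(\sum_a\sum_{i\ne j}\frac{k(h^a_i-h^a_j)}{n_a(n_a-1)}-2\sum_{i,j}\frac{k(h^0_i-h^1_j)}{n_0n_1}\bigg).
\]
Its penalty term is the $U$-statistic used in~\cite{RTK}, and its mean is $F(h)$ plus a constant. With a fresh batch in every step and independent standard normal vectors $\theta_0,\xi_0,\xi_1,\dots$, we iterate
\[
\theta_{t+1}=\theta_t-\gamma\nabla_\theta\hat F_t(h_{\theta_t})+\sqrt{2\gamma\beta}\,\xi_t .
\]

\begin{theorem}[Global convergence of noisy SGD]\label{thm:sgd}
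There is a constant $C$, bounded by a polynomial in $\lambda$, $1/\sigma$, $1/p$ and $\chi$, such that the following holds. If $0<\eps\le1/C$, $\gamma=\eps^6$, $\beta=\eps^4/N$ and $T\ge N\eps^{-12}$, then
\[
\frac1T\sum_{t=0}^{T-1}\EE[F(h_{\theta_t})]\le F^\star+C\Big(\eps+\frac1N\Big).
\]
\end{theorem}

We have not tried to optimize the exponent. General global guarantees for noisy SGD on non-convex problems are exponential in the inverse noise level~\cite{RRT}, because the iterates must cross barriers. Theorem~\ref{thm:minorant} shows that this is unnecessary here.

\subsection{Gradient Boosting}
Gradient boosting is suggested in~\cite{RTK} as a further use of MMD penalties. It gives a guarantee for arbitrary populations without any overparametrization. Let $\mc H$ be a non-empty set of predictors with $\|g\|\le1$ for all $g\in\mc H$. Starting from $h_0=0$, we set
\[
h_{t+1}=(1-\gamma)h_t+\gamma g_t+s\,\xi_t\one_{B_t}.
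\]
The $\xi_t$ are independent uniform random signs drawn at prediction time, so $h_t$ is a randomized predictor. Let $r$ and $V_a$ be the gradient and the potentials at $h_t$. The base learner $g_t\in\mc H$ and the event $B_t$, which is determined by $(h_t,A)$, must satisfy
\[
\EE[r\,g_t]\le\inf_{g\in\mc H}\EE[r\,g]+\eps\qquad\text{and}\qquad\{V_A''(h_t)<-2\eps\}\subseteq B_t\subseteq\{V_A''(h_t)<-\eps\}.
\]
The first condition is the usual conditional gradient step. The second adds noise where the curvature is negative. Both leave room for estimation errors of order $\eps$.

\begin{theorem}[Global convergence of boosting]\label{thm:boost}
There is a constant $C$, bounded by a polynomial in $\lambda$, $1/\sigma$ and $1/p$, such that for every $0<\eps\le1/C$ there are step sizes $\gamma$ and $s$ with
\[
F(h_T)\le\inf_{g\in\mc H}F(g)+C\eps\qquad\forall\,T\ge C\eps^{-3}\log(1/\eps).
\]
\end{theorem}

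\section{Concluding Remarks}\label{sec:conclusion}
Every squared MMD admits unbiased gradient estimators, so this property does not single out a kernel. The optimization landscape is far more selective. Among the admissible kernels, only the Markov kernels rule out spurious local minima, and $k_\sigma$ is a simple member of this family that can replace the energy distance in existing training code. Our results have limits. They concern scalar predictions, and Proposition~\ref{prop:blind} shows that no admissible kernel works for all populations in which the features do not determine the group. Theorem~\ref{thm:sgd} is a statement about optimization and does not address generalization, while for small models Corollary~\ref{cor:models}(c) and Theorem~\ref{thm:boost} rely on randomized predictions. Finally, we prove that traps exist for the other kernels, but not how often training runs into them. Vector-valued predictions, which arise in fair representation learning, are a natural next case.

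\appendix
\section*{Appendix}
Appendix~\ref{app:aux} provides two auxiliary lemmas, and Appendix~\ref{app:proofs} proves the results of the main text.

\section{Auxiliary Results}\label{app:aux}
The first lemma uses only~\eqref{eq:sandwich}, so it applies to all objective functions of Section~\ref{sec:classification}.

\begin{lemma}[Second-order stationarity]\label{lem:sosp}
Let $A$ be a function of $X$, and let $h$ be second-order stationary for some $F:\mc L^2\to\R$. Assume that~\eqref{eq:sandwich} holds for all $g$, with some $\Gamma>0$ and some $V_0,V_1\in C^2(\R)$ that have bounded second derivatives. Set $\kappa=\Gamma\alpha$.
\begin{enumerate}
\item[(a)] We have $V_A'(h)=\eta$ almost surely, and $V_a''\ge-\kappa$ on $\supp\mu_a$.
\item[(b)] If $V_0'',V_1''\ge-\kappa$ on $\R$, then $F(g)\ge F(h)-\frac\kappa2\|g-h\|^2$ for all $g$. If in addition $\kappa<1$ and $F(g)\ge\frac12\|g-\eta\|^2$ for all $g$, then~\eqref{eq:ratio} holds.
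\end{enumerate}
\end{lemma}

\begin{proof}
For an event $B$ determined by $X$, the upper bound in~\eqref{eq:sandwich} and dominated convergence give
\[
F(h+t\one_B)-F(h)\le t\,\EE[(V_A'(h)-\eta)\one_B]+\tfrac{t^2}2\big(\EE[V_A''(h)\one_B]+\Gamma\,\PP[B]^2\big)+o(t^2).
\]
Hence the linear term vanishes for every $B$, which proves $V_A'(h)=\eta$, and $\EE[V_A''(h)\one_B]\ge-\Gamma\,\PP[B]^2$. Suppose that $\{V_A''(h)<-\Gamma(\alpha+\delta)\}$ has positive probability for some $\delta>0$. This event is determined by $X$, and it either contains an atom of $X$ or is atomless. It therefore contains an event $B$ with $0<\PP[B]\le\alpha+\delta$, which violates the last inequality. Thus $V_A''(h)\ge-\kappa$ almost surely, and (a) follows by continuity.

The first claim in (b) follows from Taylor's theorem and the lower bound in~\eqref{eq:sandwich}. Under the additional assumptions, $\|g-h\|\le\sqrt{2F(g)}+\sqrt{2F(h)}$, and so $F(h)-F(g)\le\kappa(\sqrt{F(h)}+\sqrt{F(g)})^2$. This gives $(1-\kappa)\sqrt{F(h)}\le(1+\kappa)\sqrt{F(g)}$ for every $g$.
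\end{proof}

\begin{lemma}[Construction of traps]\label{lem:trap}
Consider~\eqref{eq:F} with an admissible kernel, where $A$ need not be a function of $X$. Assume that the feature space is split into finitely many types, on each of which $h$, $\eta$ and $\PP[A=0|X]$ are constant. For each type define $W(y)=\EE[V_A(y)-\eta y\,|\,\text{type}]$. If $W'(h)=0<W''(h)$ on every type, then~\eqref{eq:growth} holds. If moreover $d=W(h)-W(y^\bullet)>0$ for some type and some $y^\bullet$, then resetting $h$ to $y^\bullet$ on a part of this type with probability $t$ changes $F$ by at most $-td+\frac\Gamma2t^2(y^\bullet-h)^2$, which is negative for small $t>0$.
\end{lemma}

\begin{proof}
By continuity of $W''$ there is $c>0$ with $W(y)\ge W(h)+c(y-h)^2$ for $|y-h|\le c$ on all types. The two claims now follow from the lower and the upper bound in~\eqref{eq:sandwich}, respectively.
\end{proof}

\section{Proofs}\label{app:proofs}

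\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
The formula for the middle expression follows from
\[
Q(\nu_g)=Q(\nu_h)+2\int k*\nu_h\,\dd(\nu_g-\nu_h)+Q(\nu_g-\nu_h).
\]
Since $|\hat\nu_g(\omega)-\hat\nu_h(\omega)|=|\EE[z_A(e^{-i\omega g}-e^{-i\omega h})]|\le|\omega|\,\EE|g-h|/p$ and $m(\R)=G(0)$, both bounds follow from~\eqref{eq:Q}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(iii)$\Rightarrow$(ii).} By Lemma~\ref{lem:sosp}(a), we have $G*(\lambda z_a\nu_h)\le1+\kappa$ on $\supp\mu_a$. The positive part of $\lambda z_a\nu_h$ is supported on this set. By (iii) the inequality holds everywhere, that is, $V_a''\ge-\kappa$ on $\R$. Lemma~\ref{lem:sosp}(b) gives~\eqref{eq:ratio}.

\smallskip
\emph{(ii)$\Rightarrow$(i).} A trap is second-order stationary, and $\kappa=0$ on an atomless population.

\smallskip
\emph{(i)$\Rightarrow$(iii), and the last claim.} Suppose that (iii) fails. After slightly increasing $c$, we find $\nu$, $c>0$ and $y^*$ such that $u=G*\nu$ satisfies
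\begin{equation}\label{eq:violation}
\sup_{\supp\nu^+}u<c<u(y^*).
\end{equation}
As $G$ is bounded and uniformly continuous, we can replace $\nu^\pm$ with finitely supported measures on $\supp\nu^\pm$ that have rational weights, while changing $u$ uniformly as little as we wish. Next, we add the mass $-\nu(\R)/n$ at each of $n$ points that are far from each other, from $\supp\nu$ and from $y^*$. As $G$ vanishes at infinity, this changes $u$ arbitrarily little at the old points. At the new points, $|u|$ is arbitrarily close to $|\nu(\R)|G(0)/n$, which is less than $c$ for large $n$. We may thus assume that~\eqref{eq:violation} holds for a finitely supported $\nu$ with rational weights and $\nu(\R)=0$.

Let $V(y)=\frac12y^2+c^{-1}(k*\nu)(y)$. Then $V''=1-u/c$ is positive on $\supp\nu^+$, is negative at $y^*$ and tends to $1$ at infinity. We claim that there are $y^\circ$ and $y^\bullet$ with
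\begin{equation}\label{eq:well}
V''(y^\circ)>0\qquad\text{and}\qquad V(y^\bullet)<V(y^\circ)+V'(y^\circ)(y^\bullet-y^\circ).
\end{equation}
Indeed, pick $y_1<y_2$ with $V'(y_1)>V'(y_2)$ and, by Sard's theorem, a regular value $s$ of $V'$ strictly between these two values. The coercive function $V(y)-sy$ has a non-degenerate local minimum to the left of $y_1$ and another to the right of $y_2$. Both persist under small changes of $s$. The derivative in $s$ of the difference of their values equals, up to sign, the distance between them. We may therefore assume that the values differ. Let $y^\circ$ be the higher minimum and $y^\bullet$ the lower one.

We now build a population. Let $S=\nu^+(\R)+1$ and
\[
\mu_0=(\nu^++\delta_{y^\circ})/S,\qquad\mu_1=(\nu^-+\delta_{y^\circ})/S,\qquad\lambda=p_0S/c,
\]
where $p_0>0$ is rational and so small that $p_0\|u\|_\infty<p_1c$. A predictor with these group distributions has $\nu_h=\nu/S$. Its potentials satisfy $V_0=V$ and $V_1''=1+p_0u/(p_1c)>0$. For each group $a$ and each $y\in\supp\mu_a$, introduce a type of probability $p_a\mu_a(\{y\})$ on which $A=a$, $h=y$ and $Y=V_a'(y)$. Then $W'(h)=0<W''(h)$ on every type, and~\eqref{eq:well} gives $W(y^\bullet)<W(h)$ on the type $(0,y^\circ)$. If $X$ consists of the type and an independent uniform variable, then $h$ is a trap by Lemma~\ref{lem:trap}, and (i) fails. Finally, fix a small rational $t$ in Lemma~\ref{lem:trap}. If $N$ is any common denominator of $t$ and the type probabilities, then the same construction can be realized on a training set of size $N$. The lower bound on the gap does not depend on $N$.

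\smallskip
The equivalence of (iii) and (iv) is a version of classical results~\cite{BF,BD,Hunt}. We prove it under our assumptions.

\smallskip
\emph{(iv)$\Rightarrow$(iii).} Assume first that $c_0>0$. On the square-integrable functions $u$ with $\int\psi|\hat u|^2<\infty$, consider the form
\[
\mc E(u,v)=\frac1{2\pi}\int\psi\,\hat u\,\overline{\hat v}\,\dd\omega=c_0\int uv+c_1\int u'v'+\frac12\iint\big(u(y+x)-u(y)\big)\big(v(y+x)-v(y)\big)\,\dd y\,\Pi(\dd x).
\]
The function $u=G*\nu$ has $\hat u=\hat\nu/\psi$. It lies in the domain of $\mc E$ because $1/\psi$ is bounded and integrable. Let $v=\max\{u-c,0\}$ with $c\ge0$. Comparing the three integrands pointwise gives $\mc E(v,v)\le\mc E(u,v)\le\mc E(u,u)$. By the Cauchy--Schwarz inequality $\hat v$ is integrable, and Fourier inversion gives $\mc E(u,v)=\int v\,\dd\nu$. If $u\le c$ on $\supp\nu^+$, then this integral is non-positive. Hence $v=0$, which proves (iii). If $c_0=0$, we apply this argument to $\psi+\delta$ and let $\delta\downarrow0$. The corresponding functions $G_\delta$ converge uniformly to $G$, and the inequality $\sup_\R G_\delta*\nu\le\max\{0,\sup_{\supp\nu^+}G_\delta*\nu\}$ passes to the limit.

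\smallskip
\emph{(iii)$\Rightarrow$(iv).} Fix $t>0$. For $\ell>0$ let $M=(\ell\,G(x-y))_{x,y}$ be indexed by the grid $\ell\mathbb Z\cap[-1/\ell,1/\ell]$, and let $P=M(M+tI)^{-1}$. For a vector $b$, set $f=(M+tI)^{-1}b$, so that $Pb=Mf$ and $b=Mf+tf$. If the largest entry of $Mf$ is positive, then by (iii) it is attained at a point where $f>0$. Hence $\max Pb\le\max\{0,\max b\}$. Taking for $b$ the negative unit vectors and the vector of ones shows that $P$ has non-negative entries and row sums at most $1$. The row of $P$ at the origin is thus a symmetric sub-probability measure $P_0$, and $(Mf)(0)=\int(Mf+tf)\,\dd P_0$ for every $f$.

For $f\in C_c^\infty(\R)$, the Riemann sums $Mf$ converge to $G*f$ uniformly on the grid as $\ell\downarrow0$, and $G*f+tf$ vanishes at infinity. Let $\pi_t$ be a vague limit point of $P_0$. Applying the limiting identity to all translates of $f$ gives $G*f=\pi_t*(G*f+tf)$. In Fourier space this reads
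\[
(1-\hat\pi_t(\omega))\,m(\dd\omega)=t\,\hat\pi_t(\omega)\,\dd\omega/(2\pi).
\]
The set $\{\hat\pi_t=1\}$ is empty or a closed subgroup, and by this identity it is not $\R$. It is thus countable. As $m$ has no atoms, we obtain $m(\dd\omega)=w(\omega)\,\dd\omega/(2\pi)$ with $w=t\hat\pi_t/(1-\hat\pi_t)$. This formula defines a continuous function $w:\R\to[0,\infty]$, which cannot depend on $t$. The function
\[
\psi_t=(1-\hat\pi_t)/t=1/(w+t)
\]
has the form~\eqref{eq:levy} with $c_0=(1-\pi_t(\R))/t$, $c_1=0$ and $\Pi=\pi_t/t$. By Minkowski's inequality, $\sqrt{\psi_t}$ is subadditive. As $t\downarrow0$, $\psi_t$ increases to $\psi=1/w$. The set $\{\psi<\infty\}$ is therefore a subgroup of $\R$. It is open, and it is non-empty because $m\neq0$, so it equals $\R$. Thus $\psi$ is a real continuous pointwise limit of negative definite functions and is itself negative definite. By the L\'evy--Khintchine theorem~\cite{BF}, every real continuous negative definite function has the form~\eqref{eq:levy}.
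\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minorant}]
Fix $a$ and let $B=\{y:V_a''(y)<-\delta\}$, which is open. Set $u=G*(\mu_a-\mu_{1-a})$ and $c=(1+\delta)p_a/\lambda$, so that $V_a''=1-\lambda u/p_a$ and $u\le c$ outside $B$. Let $\tilde u=G*(\mu_a|_{\R\setminus B}-\mu_{1-a})$. Since $0\le G\le G(0)$, we have $\tilde u\le u\le\tilde u+G(0)\mu_a(B)$. In particular $\tilde u\le c$ on the closed set $\R\setminus B$, and the maximum principle gives $\tilde u\le c$ on $\R$. Therefore
\[
V_a''\ge-\delta-\lambda G(0)\mu_a(B)/p_a\ge-\delta-\Gamma\,\PP[V_A''(h)<-\delta]\qquad\text{on }\R .
\]
The claim follows from Taylor's theorem and the lower bound in~\eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Verification of Example~\ref{ex:gauss}]
Let $\epsilon=1/\lambda$. We assign the prediction $x_i+\epsilon d_i$ to the type $(A,\eta)=(0,t_i)$ and the prediction $x_i-\epsilon d_i$ to the type $(1,t_{\pi(i)})$, where $x,d\in\R^n$ are unknown. Then $V_a'(y)=y+z_aT(y)$ with $z_a=\pm2$ and
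\[
T(y)=\lambda(k'*\nu_h)(y)=\frac1n\sum_jd_j\int_{-1}^1G(y-x_j-s\epsilon d_j)\,\dd s .
\]
The $2n$ equations $V_A'(h)=\eta$ are smooth in $(\epsilon,x,d)$, also at $\epsilon=0$. There their sums and differences read
\[
2x_i=t_i+t_{\pi(i)}\qquad\text{and}\qquad\frac8n\sum_jG(x_i-x_j)\,d_j=t_i-t_{\pi(i)} .
\]
The $x_i$ are distinct because $\pi$ is a cycle of length $n\ge3$. As $b\downarrow0$ we have $G(0)=b^{-2}\to\infty$, while $G(x_i-x_j)$ and $G'(x_i-x_j)$ tend to zero for $i\ne j$. For small $b$ the system thus has a solution with an invertible block triangular Jacobian, and $d\to0$ as $b\downarrow0$. Since $G'(0)=0$, we also have $T'(x_i)\to0$. Fix $b$ so small that $|T'(x_i)|<1/2$ for all $i$. For small $\epsilon>0$, the implicit function theorem yields a solution with $V_A''(h)>0$. It satisfies~\eqref{eq:growth} by Lemma~\ref{lem:trap}, and $F(h)>0=F^\star$. Different cycles give different vectors $x$. In the case $(-1,0,1)$, $\|h-\eta\|^2$ tends to $1/2$, and the variance of $\eta$ is $2/3$.
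\end{proof}

\begin{proof}[Verification of Example~\ref{ex:energy}]
Consider an open region on which all predictions in group~$0$ are below those in group~$1$ and the rankings within the groups are fixed. For an individual of rank $j$, let $s=t_j+1$ in group~$0$ and $s=t_j-1$ in group~$1$. On this region $F(h)=\EE[\frac12(h-\eta)^2-2sh]$. This quadratic is minimized by $h=\eta+2s$, with value $-2\EE[s^2]-2\EE[s\eta]$. For the correct rankings the minimizer is $3t_i\mp8$, and for the reversed rankings it is $-t_i\mp8$. Both lie in their regions, and the second value exceeds the first by $\frac4n\sum_it_i^2=\frac43(1-n^{-2})\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
Let $\nu=\delta_0-\delta_1$ and $u=G*\nu$. As $m$ is non-zero and has no atoms, $u(0)=\int(1-\cos\omega)\,m(\dd\omega)>0$. Set $c=u(0)/2$ and $V(y)=\frac12y^2+c^{-1}(k*\nu)(y)$. Then $V''(0)<0$, and as before there are $y^\circ$ and $y^\bullet$ that satisfy~\eqref{eq:well}. Choose $\vartheta\in(0,1)$ with $\vartheta\|u\|_\infty<c$. Consider four atomless types with probabilities proportional to $1,1,\vartheta,1$ and with predictions $h=0,1,y^\circ,y^\circ$. On these types let $\Delta=2\PP[A=0|X]-1$ take the values $\vartheta,-\vartheta,1,-\vartheta$. Then $p=1/2$, $\EE[z_A|X]=2\Delta$ and $\nu_h=2\vartheta\nu/(3+\vartheta)$. Choose $\lambda$ with $2\lambda\nu_h=\nu/c$. In the notation of Lemma~\ref{lem:trap}, we have $W''=1-\Delta u/c$, which is positive at $h$ on every type. Choose $Y=\eta$ on each type so that $W'(h)=0$. On the third type, $W(y^\bullet)<W(h)$ by~\eqref{eq:well}. Hence $h$ is a trap.
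\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:models}]
Let tildes denote independent copies, so that $Q(\nu_h)=\EE[z_Az_{\tilde A}k(h-\tilde h)]$. For $v\in\mc L^2$, the first and second derivatives of $t\mapsto F(h+tv)$ at zero are
\begin{equation}\label{eq:hessian}
\EE[rv]\qquad\text{and}\qquad\EE[V_A''(h)v^2]+\lambda\,\EE[z_Az_{\tilde A}G(h-\tilde h)\,v\tilde v].
\end{equation}
In (a), the submersion theorem gives for every $v$ a $C^2$ curve $\theta(t)$ through $\theta$ with $h_{\theta(t)}=h_\theta+tv$. Hence $h_\theta$ is second-order stationary. In (b), the same conclusion follows because both expressions in~\eqref{eq:hessian} are continuous in $v\in\mc L^2$. Theorem~\ref{thm:main} then applies. In (c), suppose that $h$ is not a minimizer. Theorem~\ref{thm:minorant} with $\delta=0$ gives $\PP[V_A''(h)<0]>0$. So there are $a$ and an interval $I$ with $\mu_a(I)>0$ on which $V_a''<0$. For $v=\xi\one_{A=a,\,h\in I}$, the first and the last expectation in~\eqref{eq:hessian} vanish, and the middle one is negative.
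\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ipm}]
The function $D_h$ is bounded and integrable, and $\rho^*$ is even and non-negative with $\rho^*(0)=0$. The choice $f=0$ and the Fenchel--Young inequality give $0\le\mc U_\tau(h)\le\int\rho(D_h)$. The upper bound is the supremum of $\int fD_h-\rho^*(f)$ over bounded measurable $f$ with compact support. Mollifying such an $f$ puts it in $H^1$, changes $\int fD_h$ arbitrarily little and, by Jensen's inequality, does not increase $\int\rho^*(f)$. This proves the first claim.

\emph{Step 1 (optimality condition).} We show that there are $f\in H^2$ and a square-integrable $\zeta$ with
\begin{equation}\label{eq:EL}
\tau(f-f'')+\zeta=D_h\qquad\text{and}\qquad\zeta\in\partial\rho^*(f)\quad\text{almost everywhere.}
\end{equation}
Replace $\rho^*$ in~\eqref{eq:Utau} with its Moreau envelope $j_n$ of parameter $1/n$. Its derivative is Lipschitz continuous and non-decreasing and vanishes at $0$. The maximizer $f_n$ exists, lies in $H^2$ and solves $\tau(f_n-f_n'')+\zeta_n=D_h$ with $\zeta_n=j_n'(f_n)$. Integration by parts gives $\int\zeta_n(f_n-f_n'')\ge0$. Hence $f_n$ is bounded in $H^2$ and $\zeta_n$ is bounded in $L^2(\R)$. Along a subsequence, both converge weakly and $f_n$ converges locally uniformly. As $\zeta_n\in\partial\rho^*(f_n-\zeta_n/n)$, and as the graph of a maximal monotone operator is closed under strong-weak convergence, the limits satisfy~\eqref{eq:EL} on every bounded interval.

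\emph{Step 2 (linearization).} By~\eqref{eq:EL} and the subgradient inequality, $f$ attains the supremum that defines $\mc U_\tau(h)$. For the same reason, the objective that defines $\mc U_\tau(g)$, evaluated at $f+e$, is at most
\[
\mc U_\tau(h)+\int f(D_g-D_h)+\int e\,(D_g-D_h)-\frac\tau2\|e\|_{H^1}^2,
\]
with equality for $e=0$. We have $\|e\|_\infty\le\|e\|_{H^1}/\sqrt2$ and $\int|D_g-D_h|\le\EE|g-h|/p$. The last two terms therefore sum to at most $(\EE|g-h|)^2/(4\tau p^2)$. If $\varphi'=f$, then $\int fD_g=\EE[z_A\varphi(g)]$. Thus~\eqref{eq:sandwich} holds with $V_a(y)=\frac12y^2+z_a\varphi(y)$ and $\Gamma=1/(2\tau p^2)$. The function $f'$ is continuous and vanishes at infinity, so Lemma~\ref{lem:sosp} applies.

\emph{Step 3 (maximum principle).} Let $h$ be second-order stationary and $c=(1+\kappa)p_0$. By Lemma~\ref{lem:sosp}(a), $f'\ge-c$ on $\supp\mu_0$. Suppose that $\{f'<-c\}$ has a connected component $I$. It is a bounded interval disjoint from $\supp\mu_0$, so $D_h$ is non-decreasing on $I$. Moreover, $f$ is strictly decreasing on $I$, so $\zeta$ is non-increasing there up to a null set. By~\eqref{eq:EL}, $\tau f''=\tau f+\zeta-D_h$ is non-increasing, and $f'$ is concave on $I$. As $f'=-c$ at both endpoints, we get $f'\ge-c$ on $I$, a contradiction. Hence $V_0''\ge-\kappa$ on $\R$. The same argument for $(-f,-\zeta,-D_h)$ gives $V_1''\ge-\kappa$. Lemma~\ref{lem:sosp}(b) completes the proof.
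\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ce}]
Let $b(y)=\log(1+e^y)$. Then~\eqref{eq:sandwich} holds with $V_a=b+\lambda z_a\,k*\nu_h$. By Lemma~\ref{lem:sosp}, $w=V_a''$ satisfies $w\ge-\kappa$ on $\supp\mu_a$, and it suffices to extend this bound to $\R$. We have $G-\sigma^2G''=2\delta_0$ in the sense of distributions, and $\sigma^2b''''=\sigma^2b''(1-6b'')\le b''$. Outside $\supp\mu_a$ we thus have
\[
\sigma^2w''-w=\sigma^2b''''-b''+2\lambda z_a\nu_h\le0 .
\]
Let $\kappa'>\kappa$. As $w$ vanishes at infinity, any component of $\{w<-\kappa'\}$ is a bounded interval disjoint from $\supp\mu_a$. On it $\sigma^2w''\le w<0$, so $w$ is concave with boundary values $-\kappa'$. This is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Throughout, $C$ denotes constants that are bounded by polynomials in $\lambda$, $1/\sigma$, $1/p$ and $\chi$. We write $\vartheta=N\beta=\eps^4$. The component of $\theta_t$ in the null space of $\Phi$ does not affect the predictions, so we may assume that $\Phi$ is an invertible $N\times N$ matrix. We identify predictors with vectors $y\in\R^N$. Then $\|y\|=|y|/\sqrt N$ and $r=N\nabla F(y)$.

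\emph{Step 1 (derivative bounds).} We have $|k'|\le1$ and $|k''|\le1/\sigma$, and $k''$ is $\sigma^{-2}$-Lipschitz. The Hessian of $\hat F$ is a linear combination of matrices $e_ie_i^\top$ and $k''(y_i-y_j)(e_i-e_j)(e_i-e_j)^\top$, where $i$ and $j$ are sampled indices. The coefficients are deterministic, and their absolute values sum to $1+2\lambda$. Each sampled index takes any given value with probability at most $1/(pN)$. With $\|\cdot\|_*$ denoting the nuclear norm, it follows that
\begin{equation}\label{eq:bounds}
\|\nabla^2\hat F\|_*\le C,\qquad\|\nabla^2F\|_{\rm op}\le C/N,\qquad\|\nabla^2F(y)-\nabla^2F(y')\|_*\le C\|y-y'\| .
\end{equation}
Moreover, $|r_i-(y_i-\eta_i)|\le2\lambda/p$, and hence $\EE|\nabla\hat F(y)|^2\le C(1+\|y\|^2)\le C(1+\|r\|^2)$. If $a_i$ is the group of point $i$, then
\[
\partial_ir_i=1-\frac{\lambda z_{a_i}}N\sum_{j\ne i}z_{a_j}G(y_i-y_j)\le V_{a_i}''(y_i)+\frac\Gamma N .
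\]
In particular, $\partial_ir_i$ is bounded by $C$ in absolute value and is $C$-Lipschitz in $y_i$.

\emph{Step 2 (Fisher information controls curvature).} The vector $y_t=\Phi\theta_t$ has finite second moments and an independent non-degenerate Gaussian summand. It thus has a smooth positive density whose logarithmic gradient $w$ is square-integrable. Evaluating all functions at $y_t$, we define
\[
S_t=\EE\|r+\vartheta w\|^2,\qquad R_t=\EE\|r\|^2,\qquad q_t=\frac1N\sum_i\PP[\partial_ir_i\le-\eps].
\]
Let $c:\R^N\to[0,1]$ be Lipschitz in $y_i$. We have $(r_i+\vartheta w_i)^2\ge2(r_i+\vartheta w_i)r_ic^2-r_i^2c^4$. Integration by parts therefore gives
\[
\EE(r_i+\vartheta w_i)^2\ge\EE\big[r_i^2c^2-2\vartheta c^2\partial_ir_i-4\vartheta r_ic\,\partial_ic\big]\ge-2\vartheta\,\EE[c^2\partial_ir_i]-4\vartheta^2\,\EE(\partial_ic)^2 .
\]
We use the first inequality with $c=1$ and the second with $c=\min\{1,\max\{0,-\partial_ir_i/\eps\}\}$, for which $|\partial_ic|\le C/\eps$. Averaging over $i$ yields
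\begin{equation}\label{eq:curvature}
R_t\le S_t+C\eps^4\qquad\text{and}\qquad q_t\le S_t/(2\eps^5)+C\eps .
\end{equation}

\emph{Step 3 (free energy).} Let $f(\theta)=F(\Phi\theta)$ and $\hat f(\theta)=\hat F_t(\Phi\theta)$. Write $H$ for the differential entropy, $I_t$ for the Fisher information of $\theta_t$, and $L_t=\EE[\Delta f(\theta_t)]$. By~\eqref{eq:bounds}, $|L_t|\le C$. Let $\theta'=\theta_t-\gamma\nabla\hat f(\theta_t)$. For $\eps\le1/C$ we have $\gamma\|\nabla^2\hat f\|_*\le1/2$. Given the batch, the map $\theta_t\mapsto\theta'$ is then a diffeomorphism whose log-determinant is at least $-\gamma\Delta\hat f-C\gamma^2$. As conditioning reduces entropy, $H(\theta')\ge H(\theta_t)-\gamma L_t-C\gamma^2$. Adding the noise amounts to running the heat flow for time $\gamma\beta$. Along this flow the entropy grows at the rate of the Fisher information (de Bruijn's identity), and the Fisher information is non-increasing. Thus
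\[
H(\theta_{t+1})\ge H(\theta_t)-\gamma L_t+\gamma\beta I_{t+1}-C\gamma^2 .
\]
By Step~1, $\EE f(\theta')\le\EE f(\theta_t)-\gamma\,\EE|\nabla f(\theta_t)|^2+C\gamma^2(1+R_t)/N$. Write $\theta_{t+1}=\theta'+\sqrt2\,W_{\gamma\beta}$ for a Brownian motion $W$. It\^o's formula and the last bound in~\eqref{eq:bounds} give
\[
\EE f(\theta_{t+1})-\EE f(\theta')=\int_0^{\gamma\beta}\EE\,\Delta f(\theta'+\sqrt2\,W_s)\,\dd s\le\gamma\beta L_{t+1}+C(\gamma\beta)^{3/2},
\]
where $(\gamma\beta)^{3/2}\le\gamma^2/N$. The free energy $E_t=\EE f(\theta_t)-\beta H(\theta_t)$ therefore satisfies
\begin{equation}\label{eq:descent}
E_{t+1}-E_t\le-\gamma\big(\EE|\nabla f(\theta_t)|^2-\beta L_t-\beta L_{t+1}+\beta^2I_{t+1}\big)+C\gamma^2(1+R_t)/N .
\end{equation}
The logarithmic gradient of the density of $\theta_t$ is $\Phi^\top w$. Another integration by parts shows that
\[
\EE|\nabla f(\theta_t)|^2-2\beta L_t+\beta^2I_t=N^{-2}\,\EE|\Phi^\top(r+\vartheta w)|^2\ge S_t/(\chi N).
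\]
We sum~\eqref{eq:descent} over $t<T$. Shifting the indices of $L_{t+1}$ and $I_{t+1}$ costs at most $\gamma(C\beta+\beta^2I_0)\le C$, because $I_0=N$. Lemma~\ref{lem:sandwich} at the zero predictor gives $F(y)\le C(1+\|y\|^2)$, and so $E_0\le C$. Since $f(\theta)\ge|\theta-\Phi^{-1}\eta|^2/(2\chi N)$, the Gibbs variational principle gives $E_T\ge-\frac\vartheta2\log(2\pi\vartheta\chi)\ge-C$. Denoting averages over $t<T$ by bars, we obtain
\[
\bar S\le CN/(\gamma T)+C\gamma(1+\bar R)\le C\eps^6(1+\bar R).
\]
Together with~\eqref{eq:curvature} and $\eps\le1/C$, this implies $\bar S\le C\eps^6$, $\bar R\le C\eps^4$ and $\bar q\le C\eps$.

\emph{Step 4 (global optimality).} As $F$ is coercive, it has a minimizer $y^\star$. The gradient vanishes there, so Step~1 gives $\|y-y^\star\|\le\|r\|+4\lambda/p$ for every $y$. Let $q(y)\le1$ be the fraction of indices with $\partial_ir_i\le-\eps$. By Step~1, these include all indices with $V''_{a_i}(y_i)<-\eps-\Gamma/N$. Theorem~\ref{thm:minorant} with $\delta=\eps+\Gamma/N$ thus gives
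\[
F(y)-F^\star\le C\big(\|r\|+\|r\|^2+\eps+1/N+q(y)\big).
\]
Taking expectations at $y=y_t$ and averaging over $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
Lemma~\ref{lem:sandwich} at the zero predictor shows that $F\le M:=2+\Gamma/2$ on $\mc H\cup\{0\}$. Assume inductively that $F(h_t)\le M+1$. Then $\|g-h_t\|\le R:=2+\sqrt{2M+2}$ for all $g\in\mc H$. Write $v=g_t-h_t$ and $q=\PP[B_t]$. The functions $V_a''$ are bounded by $C$ and $C$-Lipschitz. Averaging over $\xi_t$ and using Taylor's theorem gives
\[
\EE\big[V_A(h_{t+1})-V_A(h_t)-\eta\,(h_{t+1}-h_t)\big]\le\gamma\,\EE[rv]+C\gamma^2+\tfrac{s^2}2\,\EE\big[\one_{B_t}(-\eps+Cs+C\gamma|v|)\big].
\]
Averaging over $\xi_t$ also gives $|\hat\nu_{h_{t+1}}(\omega)-\hat\nu_{h_t}(\omega)|\le(\gamma R|\omega|+q(1-\cos s\omega))/p$. Since $m(\dd\omega)=\dd\omega/(\pi(1+\sigma^2\omega^2))$ and $\int(1-\cos s\omega)^2\omega^{-4}\dd\omega$ is a constant multiple of $s^3$, formula~\eqref{eq:Q} yields $Q(\nu_{h_{t+1}}-\nu_{h_t})\le C(\gamma^2+s^3q^2)$. By Lemma~\ref{lem:sandwich}, there is thus a polynomially bounded $C_1\ge1$ with
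\[
F(h_{t+1})\le F(h_t)+\gamma\,\EE[rv]-\tfrac12s^2q\,(\eps-C_1s)+C_1\gamma(\gamma+s^2).
\]
For any $g\in\mc H$, the choice of $g_t$ and Theorem~\ref{thm:minorant} with $\delta=2\eps$ give
\[
\EE[rv]\le\EE[r(g-h_t)]+\eps\le F(g)-F(h_t)+(\eps+\Gamma q/2)R^2+\eps .
\]
Set $s=\eps/(2C_1)$ and $\gamma=s^2\eps/(2(1+\Gamma)R^2)$. The terms that involve $q$ then have a non-positive sum, and
\[
F(h_{t+1})-F(g)\le(1-\gamma)\big(F(h_t)-F(g)\big)+C\gamma\eps .
\]
For $C\eps\le1$ this preserves the induction hypothesis. Iterating gives $F(h_T)-F(g)\le Me^{-\gamma T}+C\eps$, and the claim follows because $\gamma\ge\eps^3/C$.
\end{proof}

\end{document}
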